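\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\bf Stability and Convergence in Dynamical Clustering:\\ an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given of the main result on the reaction component of Milewski and Tabak's dynamical clustering: its asymptotically stable states are the rigid assignments with no empty class, almost all its trajectories converge to local maximizers of a log-likelihood, and its ground state has balanced classes. Stability and the ground state follow from two short inequalities, both consequences of Cauchy--Schwarz, with no linearization and no Lagrange multipliers. The same inequalities and a volume count yield convergence. Examples show that the few qualifications added to the original statement are necessary.
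\end{abstract}

\section{Introduction}

Soft clustering procedures replace the label of each observation by a vector of probabilities, which can be updated gradually. Whether such a procedure ends in an actual partition of the data is a question about its long-time dynamics. In the methodology of Milewski and Tabak \cite{MT}, the probability $P_k(x,t)$ of class $k\in\{1,\dots,K\}$ at the point $x$ is sharpened by the reaction equations
\begin{equation}
 \dot P_k = R_k = (r_k-1)P_k, \qquad r_k=\frac{w_k}{S},
 \label{flow}
\end{equation}
where, for data distributed according to a probability measure $\rho$ on $X$,
$$ Z_k=\int P_k\,d\rho,\qquad w_k=\frac{P_k}{Z_k},\qquad S=\sum_k P_kw_k, $$
and $w_k=0$ if class $k$ is empty, i.e.\ if $Z_k=0$. Their main result \cite[Lemmas 4.1 and 4.2]{MT} describes the steady states of (\ref{flow}) and relates its evolution to the log-likelihood, which we normalize as
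$$ L(P)=\int\log S\,d\rho . $$
This article gives a simpler proof of that result.

An \emph{assignment} is a measurable $P$ with $P_k\ge0$ and $\sum_kP_k=1$. Null sets are ignored, and distances between assignments are measured in the supremum norm. We assume that $K\ge2$ and that $X$ can be divided into $K$ sets of positive measure. The case of \emph{$N$ samples} is that of the uniform measure on $N\ge K$ points. We write
$$ X_k=\{x: P_k(x)>0\},\qquad A(x)=\{k:P_k(x)>0\},\qquad Z(A)=\sum_{k\in A}Z_k, $$
and call $X_k$ the support of class $k$. A class is \emph{rigid} if $P_k$ takes only the values $0$ and $1$, and an assignment is rigid if all its classes are. An assignment is \emph{settled} if no class is empty and the support of every non-rigid class is an atom of $\rho$ (for samples, a single point). When $\rho$ has no atoms or $K=2$, this just means rigid with no empty class.

\begin{theorem}\label{main}
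The system (\ref{flow}) has the following properties.
\begin{enumerate}
\item An assignment is steady if and only if $P_k(x)=Z_k/Z(A(x))$ for all $x$ and all $k\in A(x)$.

\item The asymptotically stable steady states are exactly the rigid assignments with no empty class. The Lyapunov stable steady states, and likewise the local maximizers of $L$, are exactly the settled assignments.

\item $L$ increases strictly along every non-steady trajectory. For $N$ samples, every trajectory converges, and for Lebesgue-almost every initial assignment the limit is a local maximizer of $L$.

\item If $X$ can be divided into $K$ sets of equal measure, the global maximizers of $L$ are the rigid assignments with all $Z_k=1/K$. For any number $N$ of samples, they are the rigid assignments whose class cardinalities differ by at most one.
\end{enumerate}
\end{theorem}

The wording differs from that of \cite{MT} in four places, each forced by an example in section \ref{sec:examples}. As in \cite{MT}, the result concerns the reaction alone, and convergence is asserted for finitely many samples.

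The argument in \cite{MT}, the only earlier one that we know, linearizes the system about three kinds of steady state, recovers the flow from a constrained ascent with Lagrange multipliers and frozen $Z_k$, and then optimizes over the $Z_k$ separately. Here these steps are replaced by the two inequalities of section \ref{sec:ineq}. The new proof also closes two gaps. The term in $\dot L$ that is lost by freezing the $Z_k$ has the unfavorable sign, so it has to be bounded. Moreover, classifying the stable states does not show that trajectories approach them; section \ref{sec:conv} supplies this step, which has no counterpart in \cite{MT}.

Several ingredients have precedents. The posterior $r_kP_k$ is the target distribution of deep embedded clustering \cite{DEC}. The closest analysis is that of a signaling game by Hu, Skyrms and Tarr\`es \cite{HST}. Their flow is different, but its Lyapunov function is $\int S\,d\rho$, they derive $S\ge1$ from Cauchy--Schwarz, and their star-shaped limit graphs are our settled assignments. Generic convergence to rigid labelings was proved in \cite{ZZS} for assignment flows, which reduce to replicator equations with linear payoffs. Our instability argument is of Chetaev's type \cite{Chetaev}, and bounding the length of a trajectory through its Lyapunov function is an idea of {\L}ojasiewicz \cite{Loj}. Volume arguments for replicator equations go back to Akin (see \cite{FVLMP}), and the comparison of exponential with polynomial volume growth appears in Cheung and Piliouras \cite{CP}. No result of these works is assumed below.

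\section{Two inequalities for the reaction equations}\label{sec:ineq}

We first identify the steady states as the equality case of Cauchy--Schwarz. Then we bound the growth of $L$ along the flow, and its variation between two arbitrary assignments.

\subsection{Steady states}

For any set $A$ of classes, Cauchy--Schwarz gives
\begin{equation}
 \Big(\sum_{k\in A}P_k\Big)^2\le S\,Z(A), \qquad\hbox{and in particular}\qquad \frac1{S(x)}\le Z(A(x)).
 \label{CS}
\end{equation}
The second inequality is an equality exactly when $w_k(x)$ takes a single value for $k\in A(x)$. That value must be $S(x)$, which is an average of the $w_k(x)$. Thus equality is equivalent both to $R(x)=0$ and to $P_k(x)=Z_k/Z(A(x))$ on $A(x)$. This proves part 1 of the theorem.

Notice that $S\ge1$ by (\ref{CS}), while $\int S\,d\rho\le\sum_k\int w_k\,d\rho\le K$. Hence
\begin{equation}
 0\le L\le\log K .
 \label{bound}
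\end{equation}
Under (\ref{flow}), empty classes remain empty. Since $S\ge 1$, the field $R$ is smooth and Lipschitz wherever the other $Z_k$ are bounded away from zero. We have $\sum_kP_kr_k=1$, so $\sum_kR_k=0$, and
$$ P_k(t)=P_k(0)\exp\int_0^t(r_k-1)\,d\tau\ \ge\ e^{-t}P_k(0). $$
Therefore solutions exist for all $t\ge0$, remain assignments and keep their supports.

\subsection{The log-likelihood}

A natural measure of the departure from steadiness is
$$ V=\int\sum_kP_k(r_k-1)^2\,d\rho\ \ge\ \int\sum_kR_k^2\,d\rho , $$
which vanishes exactly at the steady states.

\begin{lemma}\label{ascent}
Along every trajectory, $\dot L\ge V$.
\end{lemma}

\begin{proof}
Since $\int P_kr_k\,d\rho=Z_k+\dot Z_k$ and $\sum_kR_k=\sum_k\dot Z_k=0$, summing over the non-empty classes gives
$$ \dot L=\int\sum_k\Big(2r_kR_k-P_kr_k\frac{\dot Z_k}{Z_k}\Big)d\rho=2V-\sum_k\frac{\dot Z_k^2}{Z_k}. $$
By Cauchy--Schwarz, $\dot Z_k^2\le Z_k\int P_k(r_k-1)^2d\rho$, so the last sum is at most $V$.
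\end{proof}

This proves the first assertion of part 3, and shows that local maximizers of $L$ are steady. In what follows, primes and stars mark the quantities associated with assignments $P'$ and $P^*$.

\begin{lemma}\label{compare}
Any two assignments satisfy
\begin{equation}
 L(P)-L(P')\le\sum_kZ_k'\int_{X_k'}(S-w_k)\,d\rho .
 \label{comp}
\end{equation}
If $P$ is steady and $P'$ has the same supports, then $L(P')\ge L(P)$, with equality only if $S'=S$ and $w'=w$.
\end{lemma}

\begin{proof}
By $\log y\le y-1$ and (\ref{CS}) applied to $P'$,
$$ L(P)-L(P')\le\int\frac S{S'}\,d\rho-1\le\sum_kZ_k'\Big(\int_{X_k'}S\,d\rho-1\Big), $$
and (\ref{comp}) follows from $\int_{X_k'}w_k\,d\rho\le1$. In the steady case $S=w_k$ on $X_k'$, so the right-hand side of (\ref{comp}) vanishes. Equality in the first step above then forces $S'=S$, and equality in the second forces $w_k'=S'$ on $X_k'$.
\end{proof}

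Thus a steady state \emph{minimizes} $L$ among the assignments with its supports, while the flow increases $L$. This is the mechanism that makes soft assignments unstable.

\section{Examples: the scope of the theorem}\label{sec:examples}

The examples below show why Theorem \ref{main} cannot be worded exactly as in \cite{MT}. They are not used in its proof.

\begin{enumerate}
\item {\bf Further steady states.} The steady states listed in \cite{MT} are those of part 1 for which each $A(x)$ consists of either one class or all the non-empty ones. The list is complete for $K=2$. For $K=N=3$, it misses the steady state that gives the three samples the probabilities $(\frac12,\frac12,0)$, $(\frac12,\frac12,0)$ and $(0,0,1)$.

\item {\bf Two notions of stability.} For $K=3$ and $N\ge3$, assign $(\frac12,\frac12,0)$ to one sample and $(0,0,1)$ to all others. This state is settled but not rigid. By Lemma \ref{stable}, it is Lyapunov stable, and all nearby trajectories have non-rigid limits. The claim that only rigid assignments are stable must therefore refer to asymptotic stability.

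\item {\bf Exceptional initial data.} The uniform assignment $P_k=1/K$ is steady and is not a local maximizer, so ``almost every'' cannot be dropped from part 3.

\item {\bf Divisibility.} A rigid assignment of $N$ samples can have classes of equal size only if $K$ divides $N$.
\end{enumerate}

\section{Properties of the reaction system}

This section proves the rest of Theorem \ref{main}. We first treat stability and the ground state, for an arbitrary measure $\rho$, and then convergence, for samples.

\subsection{Stability}

In a settled assignment, two classes whose supports overlap are both non-rigid, so they are supported on the same atom. Hence the distinct supports partition $X$ into at most $K$ \emph{blocks}, exactly $K$ if and only if the assignment is rigid. In any assignment with these same supports, each $P_k$ is constant on its block $B$, so that $w_k=S=1/\rho(B)$ there. All such assignments are therefore steady, with the same value
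\begin{equation}
 L=-\sum_{B}\rho(B)\log\rho(B).
 \label{entropy}
\end{equation}
This formula also holds for rigid assignments with empty classes.

\begin{lemma}\label{stable}
A settled assignment $P^*$ is Lyapunov stable and a local maximizer of $L$. Nearby trajectories converge to assignments with the supports of $P^*$, and $P^*$ is asymptotically stable if and only if it is rigid.
\end{lemma}

\begin{proof}
Let $2z=\min_kZ_k^*$ and $\eta=\|P(0)-P^*\|$. As long as $\|P-P^*\|\le z/2$, we have $P_k>0$ on $X_k^*$ and $\int_{X_k^*}P_k\,d\rho\ge z$. Outside $X_k^*$ it follows that $r_k\le w_k\le\frac12$, and so $P_k\le\eta e^{-t/2}$.

At each $x$, transfer this misplaced probability to a class in $A^*(x)$. The result has the supports of $P^*$, so it is steady. It lies within $K\eta e^{-t/2}$ of $P(t)$ and its masses are at least $z$. The Lipschitz property of $R$ then gives
$$ \|\dot P\|\le C\eta e^{-t/2}, $$
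with $C$ depending only on $z$ and $K$. If $(1+2C)\eta<z/2$, the trajectory therefore stays within $(1+2C)\eta$ of $P^*$ forever, and converges to an assignment $P^\infty$ with the supports of $P^*$. By Lemma \ref{ascent} and (\ref{entropy}), $L(P(0))\le L(P^\infty)=L(P^*)$.

If $P^*$ is rigid, it is determined by its supports, so $P^\infty=P^*$. Otherwise, changing the proportions on a shared atom yields other steady states arbitrarily near $P^*$.
\end{proof}

\begin{lemma}\label{unstable}
A steady state $P^*$ that is not settled is neither Lyapunov stable nor a local maximizer of $L$.
\end{lemma}

\begin{proof}
Suppose first that the support of some non-rigid class $k$ is not an atom. Then there are a class $h\ne k$ and a set $B\subset X_k^*\cap X_h^*$ with $0<\rho(B)<\rho(X_k^*)$. Let $2z$ be the smallest non-zero mass $Z_l^*$; by part 1, $P_l^*\ge2z$ on $X_l^*$. Define $P(0)$ by transferring an arbitrarily small probability $\epsilon\in(0,z)$ from $k$ to $h$ on $B$. This preserves the supports and changes $w_k$, so Lemma \ref{compare} gives
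$$ \delta=L(P(0))-L(P^*)>0 . $$
As long as $\|P-P^*\|\le z$, we have $S\le1/z$ and $P_l\ge z$ on $X_l^*$. Lemma \ref{ascent} and (\ref{comp}) with $P'=P^*$ then yield
$$ \delta\le L(P)-L(P^*)\le\sum_l\int_{X_l^*}S\,|1-r_l|\,d\rho\le\frac1{z^2}\int\sum_lP_l\,|1-r_l|\,d\rho\le\frac{\sqrt V}{z^2}. $$
Thus $\dot L\ge z^4\delta^2$. Since $L$ is bounded, the trajectory must leave the ball of radius $z$ about $P^*$.

In the remaining case, some class $h$ is empty. As $X$ is not a union of $K-1$ atoms, the support of some non-empty class $k$ is not an atom, and this class must be rigid. Take $B\subset X_k^*$ of measure $b\in(0,Z_k^*)$, and modify $P^*$ on $B$ by setting $P_h=\epsilon$ and $P_k=1-\epsilon$, with $0<\epsilon<1$. Then $R=0$ outside $B$, while on $B$
$$ w_k=\frac{1-\epsilon}{Z_k^*-\epsilon b}<\frac1b=w_h . $$
The flow stays in this one-parameter family, with $\dot\epsilon=\epsilon(1-\epsilon)(w_h-w_k)/S>0$, so $\epsilon$ tends to $1$ however small it starts. By Lemma \ref{ascent}, $L$ is strictly increasing in $\epsilon$, and it tends to $L(P^*)$ as $\epsilon\to0$.
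\end{proof}

Since local maximizers are steady, these two lemmas prove part 2.

\subsection{The ground state}

By part 2, a global maximizer is settled, so its likelihood is the entropy (\ref{entropy}) of a partition into at most $K$ blocks. This entropy reaches the bound $\log K$ in (\ref{bound}) exactly when there are $K$ blocks of equal measure, which proves the first statement of part 4.

For $N$ samples, $r_k\le w_k\le N$, so $S$, $L$ and $V$ are continuous on the compact set of all assignments, including those with empty classes. In particular, a maximizer exists. List the cardinalities of its blocks, adding zeros to obtain $K$ numbers. If two of them differed by more than one, moving a sample from the larger to the smaller would give a rigid assignment with larger $L$, by the strict concavity of $-y\log y$. Hence they differ by at most one. As $N\ge K$, none is zero, so the maximizer is rigid. All rigid assignments so balanced have the same $L$, which completes part 4.

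\subsection{Convergence}\label{sec:conv}

For $N$ samples, write $P_k^j=P_k(x^j)$, and introduce the share of sample $j$ in the non-empty class $k$ and a rescaled $S$:
$$ a_k^j=\frac{P_k^j}{\sum_iP_k^i},\qquad s_j=\frac{S(x^j)}N=\sum_kP_k^ja_k^j\in\Big[\frac1N,1\Big]. $$
Then $r_k^j=a_k^j/s_j$ lies between $a_k^j$ and $Na_k^j$. Since $\sum_i(a_k^i)^2\ge1/N$,
$$ \dot a_k^j=a_k^j\Big(r_k^j-\sum_ia_k^ir_k^i\Big)\le a_k^j\Big(Na_k^j-\frac1N\Big). $$
This gives a dichotomy for each pair $(j,k)$:
\begin{equation}
 \hbox{either $a_k^j\ge N^{-2}$ for all $t\ge0$, or $a_k^j$ decays exponentially.}
 \label{dich}
\end{equation}
In the second case, so does $P_k^j\le Na_k^j$.

\begin{lemma}\label{converge}
For $N$ samples, every trajectory converges.
\end{lemma}

\begin{proof}
The function $V(P(t))$ is uniformly continuous, and it is integrable by Lemma \ref{ascent} and (\ref{bound}). Hence it tends to zero, and all limit points of the trajectory are steady. Steady states with the same supports have the same $S$, by Lemma \ref{compare} applied in both directions. The bounded continuous curve $s(t)$ thus has finitely many limit points, so it converges to some $s^*$, and $L$ increases to $L^*=\frac1N\sum_j\log(Ns_j^*)$. We show that $L^*-L$ decays exponentially.

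For each non-empty class $k$, let $B_k$ be the set of samples in the first case of (\ref{dich}), and let $\sigma_k=\sum_{j\in B_k}s_j^*$. Then
$$ \frac d{dt}\sum_{j\in B_k}s_j^*\log P_k^j=\sum_{j\in B_k}\frac{s_j^*}{s_j}\,a_k^j-\sigma_k\ \longrightarrow\ 1-\sigma_k . $$
As $P_k^j\ge Z_k/N$ on $B_k$, the mass $Z_k$ decays exponentially whenever $\sigma_k>1$. So, for some $c>0$, sample $j$ gives probability $1-O(e^{-ct})$ to the set of classes $A_j=\{k: j\in B_k,\ \sigma_k\le1\}$. By (\ref{CS}), $1/S(x^j)\le Z(A_j)+O(e^{-ct})$, and $\log y\le y-1$ yields
$$ L^*-L\le\sum_j\frac{s_j^*}{S(x^j)}-1\le\sum_{k:\,\sigma_k\le1}Z_k\sigma_k-1+O(e^{-ct})\le O(e^{-ct}). $$
Finally, by Cauchy--Schwarz and Lemma \ref{ascent},
$$ \int_n^{n+1}\|\dot P\|_{L^2(\rho)}\,dt\le\big(L^*-L(P(n))\big)^{1/2}. $$
The right-hand side is summable in $n$, so the trajectory has finite length.
\end{proof}

It remains to identify the typical limit. In logarithmic coordinates the flow has bounded speed, so volumes can grow only polynomially. We will see that they grow exponentially along any trajectory whose limit is not settled.

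\begin{lemma}\label{generic}
For $N$ samples and almost every initial assignment, the limit $P^*$ is settled.
\end{lemma}

\begin{proof}
Almost every assignment is strictly positive, and can be written as $P_k^j=e^{u_k^j}/\sum_he^{u_h^j}$ with $u\in\mathbb R^{NK}$. The smooth system $\dot u_k^j=r_k^j$ projects onto (\ref{flow}). Sets of positive measure have preimages of positive measure, so it is enough to prove the claim for almost every $u(0)$.

To compute the divergence, fix a sample $j$ and omit its index. We have
$$ \frac{\partial\log P_h}{\partial u_k}=\delta_{hk}-P_k,\qquad \frac{\partial\log a_h}{\partial u_k}=(1-a_h)(\delta_{hk}-P_k). $$
Since $r_k=a_k/\sum_hP_ha_h$ and $\sum_kr_k(\delta_{hk}-P_k)=r_h-1$, it follows that
$$ \sum_k\frac{\partial r_k}{\partial u_k}=\sum_kr_k(1-a_k)(1-P_k)-\sum_hP_hr_h(2-a_h)(r_h-1). $$
Using $a_h=sr_h$ and $\sum_hP_h(r_h-1)=0$, the last sum equals
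$$ \sum_hP_h(r_h-1)^2\big(2-s(r_h+1)\big)\le2\sum_hP_h(r_h-1)^2 . $$
Adding over the samples and recalling that $r_k^j\ge a_k^j$, we obtain
$$ \operatorname{div}r\ge G-2NV,\qquad G=\sum_{j,k}a_k^j\,(1-a_k^j)\,(1-P_k^j)\ge0 . $$

By Liouville's formula, the time-$t$ map has Jacobian $\exp\int_0^t\operatorname{div}r\,d\tau$. This map sends a unit cube $Q$ into a cube of side $1+Nt$, because $0\le r_k^j\le N$. Since $\int_0^\infty V\,dt\le\log K$,
$$ \int_Q\exp\Big(\int_0^tG\,d\tau\Big)\,du(0)\le K^{2N}(1+Nt)^{NK}. $$
Dividing by $t^{NK}$ and applying Fatou's lemma, we conclude that $\liminf_{t\to\infty}G=0$ for almost every $u(0)$.

For such a trajectory, choose $t_n\to\infty$ along which $G\to0$ and the shares converge to some $\bar a$. Then
$$ \bar a_k^j\,(1-\bar a_k^j)\,(1-P_k^{*j})=0,\qquad P_k^{*j}\le N\bar a_k^j,\qquad \sum_j\bar a_k^j=1 . $$
Fix a class $k$. If no $\bar a_k^j$ equals $1$, then $P_k^{*j}=1$ where $\bar a_k^j>0$ and $P_k^{*j}=0$ elsewhere, so the class is rigid and non-empty. If some $\bar a_k^j=1$, the other shares in class $k$ decay exponentially, by (\ref{dich}). Then $\frac d{dt}\log P_k^j\ge a_k^j-1$, which is integrable, so $P_k^{*j}>0$. The class is again non-empty, and its support is the single sample $j$.
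\end{proof}

Settled assignments are local maximizers by Lemma \ref{stable}. Lemmas \ref{converge} and \ref{generic} therefore complete part 3, and with it the proof of Theorem \ref{main}.

\section{Summary}

This article derives the long-time behavior of the reaction component of dynamical clustering from two facts. The log-likelihood grows at least as fast as the variance $V$, and each steady state minimizes it among the assignments with the same supports. Together, they make a soft class unstable unless it is confined to a single atom. On the stable states the likelihood is the entropy of a partition, which identifies the ground state. For finitely many samples, the likelihood approaches its limit exponentially fast, so every trajectory converges, and a volume count shows that almost every limit is a local maximizer.

\end{document}
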